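\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Pex}{\mathrm{Pow}_{\mathrm{exact}}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Far Fewer Permutations Can Give the Same Power:\\
The Optimal Average Budget of Monte Carlo Permutation Tests\\ under Smooth Alternatives}
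\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many permutations a finite-sample valid sequential test needs, on average under the null, to match the power of the Monte Carlo test with $B$ permutations at level $\alpha\le1/2$. Suppose that the $p$-value density under the alternative is decreasing and smooth, with nonzero slope at $\alpha$. As the integer $(B+1)\alpha$ grows, the answer is asymptotic to
\[
c_*\sqrt{\alpha(1-\alpha)B}+\log(1/\alpha),
\]
where $c_*\in(4,9)$ is a universal constant. The level may tend to zero if the smoothness is suitably uniform. In the worst case over statistics, no adaptive choice of permutations improves on this bound for tests that treat the statistic as a black box. At a fixed level, an average budget $b$ yields an optimal power loss of order $b^{-2}$, compared with $b^{-1}$ for a fixed budget. One family of exact tests attains the optimal constant and has power strictly increasing in $b$ for every decreasing $p$-value density.
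\end{abstract}

\section{Introduction}

Permutation tests control the type I error in finite samples whenever the data are exchangeable under the null hypothesis. They are nearly always run on a random sample of $B$ permutations \citep{dwass1957}, which preserves validity but gives up some power. Since each permutation requires a new evaluation of the statistic, the practical question is how much power a given amount of computation can buy.

For a fixed number of permutations, much is known. Along budgets with $(B+1)\alpha\in\mathbb N$, power increases with $B$ when the $p$-value has a decreasing density under the alternative \citep{hope1968,jockel1986}. For smooth alternatives the loss is of order $1/B$; see \citet{davidson2000}. Recently, \citet{cha2026} proved that over all budgets the power curve has infinitely many local maxima. They recommend aligned budgets, randomized $p$-values and sequential sampling. These results describe particular tests. They leave open the best relation between power and computation over all valid tests, and whether tests attaining it can have a monotone power curve.

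Sequential tests save work by stopping once the decision is clear. The rule of \citet{besag1991} reproduces the fixed test with about $\alpha B\{1+\log(1/\alpha)\}$ permutations on average under the null. Later procedures tune the stopping boundaries \citep{fay2007,silva2013}, bound the chance of disagreeing with the full test \citep{gandy2009}, or allow stopping at any time \citep{fischer2025}. Two lines of work are closest to ours. In multiple testing, \citet{zhang2019} recover the decisions based on $B$ draws with high probability, using about $\sqrt B$ draws per hypothesis up to logarithmic factors. In Bayesian sequential analysis, \citet{chernoff1961,chernoff1965}, \citet{moriguti1962} and \citet{lai1988} study how to decide on which side of a fixed threshold a parameter lies. Our constant $c_*$ is a rescaled value of Chernoff's problem, and our diffusion approximation follows that literature. We bring to it an exact level constraint and a threshold that may tend to zero. We also show that its value bounds a much larger class of permutation procedures.

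A separate literature changes which permutations are used, through subgroups \citep{koning2024}, non-uniform sampling \citep{ramdas2023} or binning \citep{domingo2025}. These methods can gain from the structure of a particular statistic. We show that, without such structure, the choice of permutations does not lower the optimal cost.

The goal of this article is to find that cost. Under a smoothness and single-crossing condition on the $p$-value density, we prove matching upper and lower bounds of $c_*\sqrt{\alpha(1-\alpha)B}+\log(1/\alpha)$ for attaining the power of $B$ permutations (Theorem~\ref{thm:main}). The price of precision thus falls to its square root, and the price of a small level is added to it instead of multiplying it. At a fixed level and for decreasing densities, optimality is compatible with a strictly increasing power curve (Theorem~\ref{thm:monotone}). In that setting the order $\sqrt B$ is forced by validity itself: it persists for tests tailored to the true null and alternative distributions (Theorem~\ref{thm:oracle}).

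Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:example} treats a Gaussian example, and Section~\ref{sec:takeaways} discusses consequences and limitations. The proofs are in the appendix.

\section{Monte Carlo permutation tests}\label{sec:setup}

We first reduce the problem to a sequence of coin tosses, and then define power and cost.

\subsection{The full test and fixed budgets}

Let $\calX$ be the data, $T$ a statistic, and $\calG$ a finite group that leaves the null distribution of $\calX$ invariant. Draw $\pi_1,\pi_2,\ldots$ independently and uniformly from $\calG$. Let $I_i$ indicate that $T(\calX^{\pi_i})$ exceeds $T(\calX)$, with ties broken by independent uniform labels $\xi_0,\xi_1,\ldots$. Put
\[
q\coloneqq\mP(I_1=1\mid\calX,\xi_0),\qquad R_n\coloneqq I_1+\cdots+I_n .
\]
Thus $q$ is the randomized $p$-value of the full permutation test. Given $q$, the $I_i$ are i.i.d.\ $\mathrm{Bernoulli}(q)$, and we write $\mP_q$ for this law. Under the null, $q$ is uniform, so $R_n$ is uniform on $\{0,\ldots,n\}$. Under the alternative, let $g$ be the density of $q$. The same description applies to other Monte Carlo tests with conditionally i.i.d.\ draws, and we allow any density $g$ on $(0,1)$.

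The full test has power $\Pex=\int_0^\alpha g$. The fixed test rejects when $R_B+1\le(B+1)\alpha$, and $\Pow(B)$ denotes its power. Throughout, $\alpha\le1/2$ and
\[
N\coloneqq B+1,\qquad k\coloneqq N\alpha,\qquad v\coloneqq\alpha(1-\alpha),\qquad s\coloneqq\sqrt{v/N}.
\]
The budget $B$ is \emph{aligned} if $k$ is an integer.

\subsection{Sequential tests}

A \emph{sequential test} $\psi$ observes $I_1,I_2,\ldots$ up to a stopping time $\tau$ and then accepts or rejects. It may use auxiliary randomization. Write $\phi_\psi(q)\coloneqq\mP_q(\psi\text{ rejects})$ and
\[
\Pow(\psi)\coloneqq\int_0^1\phi_\psi g,\qquad \Cost(\psi)\coloneqq\int_0^1\mE_q[\tau]\,dq .
\]
The cost is the expected number of permutations under the null. The type I error equals $\int\phi_\psi$ for every statistic and sample size. We call $\psi$ \emph{valid} if this is at most $\alpha$, and \emph{exact} if it equals $\alpha$.

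\paragraph{Power loss.}
Let $r_\psi(q)\coloneqq|\phi_\psi(q)-\1\{q\le\alpha\}|$ be the probability of disagreeing with the full test. Then
\begin{equation}\label{eq:loss}
\Pex-\Pow(\psi)=\int_0^1\{g(\alpha)-g(q)\}\sgn(q-\alpha)\,r_\psi(q)\,dq+g(\alpha)\Bigl(\alpha-\int_0^1\phi_\psi\Bigr).
\end{equation}
For the fixed test, the last term is $g(\alpha)(k-\lfloor k\rfloor)/N$, a sawtooth that vanishes at aligned budgets. We therefore take aligned budgets as the benchmark.

\section{The optimal trade-off between power and budget}\label{sec:main}

Consider any sequence of triples $(\alpha,B,g)$ with $B$ aligned and $k\to\infty$. The level and the alternative may vary along the sequence. Monte Carlo error matters when $q$ is within a few multiples of $s$ from $\alpha$, so we require $g$ to be linear on that scale.

\begin{assumption}[Smooth crossing]\label{ass}
There are numbers $\gamma>0$, which may vary along the sequence, and a fixed constant $K$ such that
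\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\{g(\alpha)-g(\alpha+s\mu)\}/(\gamma s)\to\mu$ for every $\mu\in\mathbb R$;
\item $|g(q)-g(\alpha)|\le K\gamma\,(|q-\alpha|+s)\max(1,\alpha/q)$ for all $q\in(0,1)$;
\item $g\ge g(\alpha)$ on $(0,\alpha)$ and $g\le g(\alpha)$ on $(\alpha,1)$.
\end{enumerate}
\end{assumption}

Condition (c) says that the full test is most powerful among level-$\alpha$ tests based on $q$. For fixed $\alpha$, call a fixed density \emph{regular} if it is nonincreasing and differentiable at $\alpha$ with $g'(\alpha)<0$. A regular density satisfies $g(q)\le1/q$, and hence satisfies Assumption~\ref{ass} with $\gamma=|g'(\alpha)|$. Section~\ref{sec:example} gives examples with $\alpha\to0$ and with finite groups.

\paragraph{The constant.}
A \emph{Brownian test} observes a Brownian motion $W$ with drift $\mu$ up to a possibly randomized stopping time $\theta$, and then guesses the sign of $\mu$. With $r(\mu)$ the probability of a wrong guess, define
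\begin{equation}\label{eq:cstar}
\calC\coloneqq\int_{\mathbb R}\mE_\mu[\theta]\,d\mu,\qquad
\calL\coloneqq\int_{\mathbb R}|\mu|\,r(\mu)\,d\mu,\qquad
c_*\coloneqq\inf\{\calC:\calL\le1/2\}.
\end{equation}
The value $1/2$ is the loss of the test that reports the sign of $W(1)$.

\begin{theorem}[Optimal average budget]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $\eps>0$ there is $k_0$ with the following property. For all $\alpha\le1/2$ and aligned $B$ with $k\ge k_0$, there is an exact sequential test $\psi_{\alpha,B}$, not depending on $g$, with
\[
\Cost(\psi_{\alpha,B})\le(c_*+\eps)\sqrt{\alpha(1-\alpha)B}+\log(1/\alpha).
\]
Along every sequence satisfying Assumption~\ref{ass}(a)--(b), eventually $\Pow(\psi_{\alpha,B})>\Pow(B)$.
\item Under Assumption~\ref{ass}, any valid sequential tests with $\Pow(\psi)\ge\Pow(B)$ satisfy
\[
\Cost(\psi)\ge(1-o(1))\bigl\{c_*\sqrt{\alpha(1-\alpha)B}+\log(1/\alpha)\bigr\},
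\]
even if they depend on $g$.
\end{enumerate}
\end{theorem}

For comparison, the Besag--Clifford rule stops at the $k$th exceedance or after $B$ draws. Its cost is
\[
\sum_{n=1}^B\min(1,k/n)=k\{1+\log(1/\alpha)\}+O(1).
\]
The test in part (i) accepts at once if an exceedance comes very early, which accounts for the term $\log(1/\alpha)$. It then screens out values of $q$ far from $\alpha$, and runs a nearly optimal Brownian test on those that remain.

\begin{remark}\label{rem:alt}\normalfont
For fixed $\alpha$ and regular $g$, the same tests are optimal when permutations are counted under the alternative. Their cost $\int\mE_q[\tau]g(q)\,dq$ is at most $\{g(\alpha)(c_*+\eps)+o(1)\}\sqrt{vB}$. Any tests as in part (ii) cost at least $\{g(\alpha)c_*-o(1)\}\sqrt{vB}$.
\end{remark}

We have no closed form for $c_*$, but the next result gives its size.

\begin{proposition}\label{prop:constant}
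We have $4<c_*\le\frac{3\sqrt3}{2}(2\pi)^{2/3}<9$.
\end{proposition}

\paragraph{Monotonicity in the budget.}
For regular $g$, the aligned fixed test loses $(1+o(1))|g'(\alpha)|v/(2B)$ in power; see \eqref{eq:fixed}. The next theorem gives the best loss for an average budget. It also shows that this loss can be attained without any downward step in the power curve.

\begin{theorem}[An optimal and monotone power curve]\label{thm:monotone}
Fix $\alpha\le1/2$. There are exact sequential tests $(\psi_b)_{b\ge0}$, not depending on $g$, with $\Cost(\psi_b)\le b$ and the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every nonincreasing, nonconstant $g$, the map $b\mapsto\Pow(\psi_b)$ is continuous and strictly increasing on $[0,\infty)$.
\item For every regular $g$, as $b\to\infty$,
\[
\Pex-\Pow(\psi_b)=(1+o(1))\,\frac{c_*^2\,\alpha^2(1-\alpha)^2\,|g'(\alpha)|}{2b^2}.
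\]
Any valid sequential tests with cost at most $b$ lose at least $1-o(1)$ times this amount.
\end{enumerate}
\end{theorem}

\paragraph{Choosing the permutations adaptively.}
A \emph{black-box test} accesses the data only through $T$. It is given $T(\calX)$, and may query $T(\calX^\pi)$ at elements $\pi\in\calG$ chosen adaptively from the numerical values seen so far. It is valid if it has level $\alpha$ for every statistic and every invariant distribution. This class includes tests based on prespecified subgroups or sampling distributions.

To bound such tests, take $\calX=(U_\pi)_{\pi\in\calG}$, with $\calG$ acting by translation. The coordinates are independent, $U_{\mathrm{id}}$ has density $g$, and the others are uniform. The null is $g\equiv1$. For a set $V$ of $|\calG|$ real numbers, let $T_V(\calX)$ be the $i$th largest element of $V$ when $U_{\mathrm{id}}$ is the $i$th smallest coordinate. For every $V$, the fixed test with $B$ distinct non-identity permutations has power exactly $\Pow(B)$.

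\begin{proposition}\label{prop:blackbox}
For every finite group and every valid black-box test, there is a valid sequential test $\psi$ such that, for all $g$,
\[
\inf_V\,(\text{power with }T_V)\le\Pow(\psi),\qquad
\sup_V\,(\text{expected null queries with }T_V)\ge\Cost(\psi).
\]
Hence the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:monotone} hold for black-box tests, in the worst case over $V$.
\end{proposition}

\paragraph{Knowing the null distribution.}
One often has a good approximation $F_0$ to the permutation distribution. Using its critical value requires no permutations, but forfeits validity when $F_0$ is wrong. The last result shows that keeping validity costs order $\sqrt B$ independent draws even when $F_0$ is exactly right.

\begin{theorem}[The cost of validity]\label{thm:oracle}
Fix $\alpha\le1/2$, a regular $g$ and a continuous distribution function $F_0$. Consider tests that observe real values $T_0,T_1,\ldots$ sequentially and have level $\alpha$ whenever these are i.i.d.\ from a continuous law. The tests may depend on $F_0$ and $g$. Under the alternative, let the values be independent, with $T_i\sim F_0$ for $i\ge1$ and $1-F_0(T_0)\sim g$. If the power is at least $\Pow(B)$ along aligned $B\to\infty$, then the expected number of draws under the null $F_0$ is at least
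\[
(\sqrt3-o(1))\sqrt{\alpha(1-\alpha)B}.
\]
\end{theorem}

\section{A concrete example}\label{sec:example}

Let the statistic be $N(0,1)$ under the null and $N(\Delta,1)$ under the alternative. With $z_q\coloneqq\Phi^{-1}(1-q)$, the $p$-value density is
\begin{equation}\label{eq:gauss}
g(q)=\exp(\Delta z_q-\Delta^2/2).
\end{equation}
Appendix~\ref{app:gauss} verifies Assumption~\ref{ass} whenever $1/c\le\Delta\le z_\alpha+c$ for a fixed $c\ge1$. This allows $\alpha$ to tend to zero while the power stays at, say, $80\%$.

\paragraph{Finite permutation groups.}
Fix $\alpha$ and $\Delta>0$. Take $n$ observations from each of $N(\Delta\sqrt{2/n},1)$ and $N(0,1)$, and let $T$ be the difference in means. Given the pooled sample, the probability of a labeling increases with $T$. The density $g_n$ of $q$ is therefore a nonincreasing step function. The law of $q$ converges to \eqref{eq:gauss} \citep{hoeffding1952}, so by monotonicity $g_n\to g$ uniformly near $\alpha$. Assumption~\ref{ass} holds for $g_n$ whenever $B\to\infty$ slowly enough that this uniform error is $o(s)$.

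\paragraph{The size of the saving.}
The table compares average null costs. Its last column evaluates the asymptotic formula of Theorem~\ref{thm:main} with $c_*$ replaced by the upper bound $9$. Those entries are not finite-$B$ guarantees.

\begin{center}
\begin{tabular}{cccc}
\toprule
$\alpha$ & Fixed budget $B$ & Besag--Clifford (approx.) & $9\sqrt{vB}+\log(1/\alpha)$\\
\midrule
$0.05$ & $10^4-1$ & $2{,}000$ & $200$\\
$0.05$ & $10^6-1$ & $200{,}000$ & $1{,}965$\\
$5\times10^{-8}$ & $10^{10}-1$ & $8{,}900$ & $219$\\
\bottomrule
\end{tabular}
\end{center}

\section{Main takeaways}\label{sec:takeaways}

Our results concern a decision at one prespecified level, and they do not give accurate $p$-values at the same cost. The optimality statements are asymptotic. They exclude densities that are flat near $\alpha$, as typically happens when $B$ grows while the sample size stays fixed. Within this scope, there are three practical messages.

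\begin{itemize}
\item The budget is better specified as an average than as a fixed number. At a fixed level, this changes the power loss from order $1/b$ to order $1/b^2$, with exact type I error. For decreasing $p$-value densities it also allows a strictly increasing power curve.
\item Small levels are cheap under the null. They add $\log(1/\alpha)$ permutations, regardless of the precision required. This matters when many hypotheses are tested and most of them are true.
\item A better order requires using the structure of the statistic. Adaptive permutations do not help in the worst case. With independent draws at a fixed level, a correct guess of the null distribution saves at most a constant factor.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Besag and Clifford(1991)]{besag1991} Besag, J. and Clifford, P. (1991). Sequential Monte Carlo $p$-values. \emph{Biometrika}, 78:301--304.
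\bibitem[Bousquet et~al.(2022)]{bousquet2022} Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. (2022). Monotone learning. arXiv:2202.05246.
\bibitem[Cha et~al.(2026)]{cha2026} Cha, S., Lee, S., Schrab, A., and Kim, I. (2026). More permutations do not always increase power: Non-monotonicity in Monte Carlo permutation tests. arXiv:2605.03886.
\bibitem[Chernoff(1961)]{chernoff1961} Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. \emph{Proc. Fourth Berkeley Symp.}, 1:79--91.
\bibitem[Chernoff(1965)]{chernoff1965} Chernoff, H. (1965). Sequential tests for the mean of a normal distribution III (small $t$). \emph{Ann. Math. Statist.}, 36:28--54.
\bibitem[Davidson and MacKinnon(2000)]{davidson2000} Davidson, R. and MacKinnon, J.~G. (2000). Bootstrap tests: How many bootstraps? \emph{Econometric Rev.}, 19:55--68.
\bibitem[Domingo-Enrich et~al.(2025)]{domingo2025} Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2025). Cheap permutation testing. arXiv:2502.07672.
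\bibitem[Dwass(1957)]{dwass1957} Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Ann. Math. Statist.}, 28:181--187.
\bibitem[Fay et~al.(2007)]{fay2007} Fay, M.~P., Kim, H.-J., and Hachey, M. (2007). On using truncated sequential probability ratio test boundaries for Monte Carlo implementation of hypothesis tests. \emph{J. Comput. Graph. Statist.}, 16:946--967.
\bibitem[Fischer and Ramdas(2025)]{fischer2025} Fischer, L. and Ramdas, A. (2025). Sequential Monte-Carlo testing by betting. \emph{J. R. Stat. Soc. B}, 87:1200--1220.
\bibitem[Gandy(2009)]{gandy2009} Gandy, A. (2009). Sequential implementation of Monte Carlo tests with uniformly bounded resampling risk. \emph{J. Amer. Statist. Assoc.}, 104:1504--1511.
\bibitem[Hoeffding(1952)]{hoeffding1952} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23:169--192.
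\bibitem[Hope(1968)]{hope1968} Hope, A.~C. (1968). A simplified Monte Carlo significance test procedure. \emph{J. R. Stat. Soc. B}, 30:582--598.
\bibitem[J\"ockel(1986)]{jockel1986} J\"ockel, K.-H. (1986). Finite sample properties and asymptotic efficiency of Monte Carlo tests. \emph{Ann. Statist.}, 14:336--347.
\bibitem[Koning and Hemerik(2024)]{koning2024} Koning, N.~W. and Hemerik, J. (2024). More efficient exact group invariance testing: Using a representative subgroup. \emph{Biometrika}, 111:441--458.
\bibitem[Lai(1988)]{lai1988} Lai, T.~L. (1988). Nearly optimal sequential tests of composite hypotheses. \emph{Ann. Statist.}, 16:856--886.
\bibitem[Lerche(1986)]{lerche1986} Lerche, H.~R. (1986). \emph{Boundary Crossing of Brownian Motion}. Springer.
\bibitem[Moran et~al.(1985)]{moran1985} Moran, S., Snir, M., and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM}, 32:938--949.
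\bibitem[Moriguti and Robbins(1962)]{moriguti1962} Moriguti, S. and Robbins, H. (1962). A Bayes test of ``$p\le1/2$'' versus ``$p>1/2$''. \emph{Rep. Statist. Appl. Res. JUSE}, 9:39--60.
\bibitem[Ramdas et~al.(2023)]{ramdas2023} Ramdas, A., Barber, R.~F., Cand\`es, E.~J., and Tibshirani, R.~J. (2023). Permutation tests using arbitrary permutation distributions. \emph{Sankhya A}, 85:1156--1177.
\bibitem[Robbins and Siegmund(1970)]{robbins1970} Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41:1410--1429.
\bibitem[Silva and Assun\c{c}\~ao(2013)]{silva2013} Silva, I.~R. and Assun\c{c}\~ao, R.~M. (2013). Optimal generalized truncated sequential Monte Carlo test. \emph{J. Multivariate Anal.}, 121:33--49.
\bibitem[Wald(1945)]{wald1945} Wald, A. (1945). Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 16:117--186.
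\bibitem[Wolfowitz(1947)]{wolfowitz1947} Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.}, 18:215--230.
\bibitem[Zhang et~al.(2019)]{zhang2019} Zhang, M.~J., Zou, J., and Tse, D. (2019). Adaptive Monte Carlo multiple testing via multi-armed bandits. \emph{Proc. 36th International Conference on Machine Learning}.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminaries}

Write $q=\alpha+s\mu$. We regard functions of $q$ as functions of $\mu$, equal to zero when $q\notin(0,1)$. Limits are taken along any sequence with $\alpha\le1/2$ and $k\to\infty$. Here $k$ need not be an integer unless the fixed test is involved. Note that $Ns=\sqrt{Nv}\to\infty$ and $\sqrt k\le\alpha/s\le\sqrt{2k}$. Put
\[
\omega\coloneqq\max(1,\alpha/q),\qquad h(\mu)\coloneqq\frac{g(\alpha)-g(q)}{\gamma s},\qquad
W_N(t)\coloneqq\frac{R_{\lfloor Nt\rfloor}-\alpha\lfloor Nt\rfloor}{Ns}.
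\]
The first term of \eqref{eq:loss} is $\gamma s^2\int h(\mu)\sgn(\mu)r_\psi\,d\mu$. Assumption~\ref{ass}(a)--(b) says that $h(\mu)\to\mu$ and $|h|\le K(1+|\mu|)\omega$.

For fixed $\mu$, we have $q(1-q)/v\to1$, and the jumps of $W_N$ are at most $1/(Ns)$. By the functional central limit theorem, $W_N$ converges under $\mP_q$ to a Brownian motion with drift $\mu$. Under $\mP_\alpha$, the log-likelihood ratio of the first $n=\lfloor Nt\rfloor$ draws is
\begin{equation}\label{eq:lan}
(R_n-n\alpha)\log\frac{q(1-\alpha)}{\alpha(1-q)}-n\kl(\alpha,q)=\mu W_N(t)-\mu^2t/2+o_P(1),
\end{equation}
where $\kl$ is the Kullback--Leibler divergence between Bernoulli laws.

Formally, a Brownian test consists of a filtration $(\mathcal F_t)$ for which $W$ is a standard Brownian motion, a stopping time $\theta$, and an $\mathcal F_\theta$-measurable decision. The law with drift $\mu$ has density $\exp\{\mu W(t)-\mu^2t/2\}$ on $\mathcal F_t$. Guessing $\mu<0$ corresponds to rejection. Rescaling time by a factor $\kappa$ changes $(\calC,\calL)$ into $(\sqrt\kappa\,\calC,\calL/\kappa)$. Choosing between a test and its mirror image by a fair coin preserves $\calC$ and $\calL$ and makes $r$ even.

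\begin{lemma}\label{lem:tail}
Let $Nv\ge1$, $1\le n\le N$, $\sigma_n\coloneqq\max(1,\sqrt{nv})$ and $x\ge-n\alpha/2$. For $\mu\ne0$,
\[
\omega\,\mP_q\{-\sgn(\mu)(R_n-n\alpha)\ge x\}\le41\exp\Bigl(-\frac{x}{\sigma_n}-\frac{|\mu|n}{2N}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\lambda=1/\sigma_n\le1$. The bound $\log\mE_q e^{\pm\lambda R_n}\le nq(e^{\pm\lambda}-1)$ gives
\[
\log\mE_q\exp\{-\lambda\sgn(\mu)(R_n-n\alpha)\}\le n\alpha\lambda^2-\lambda n|q-\alpha|/2\le2-|\mu|n/(2N).
\]
Here we used $n\alpha\le2\sigma_n^2$ and $ns/\sigma_n\ge n/N$. Markov's inequality proves the claim without the factor $\omega$, with constant $e^2$, for every real $x$. It remains to treat $q<\alpha$. With $y=n\alpha+x\ge n\alpha/2$,
\[
\mP_q(R_n\ge y)\le\frac{\mE_q[R_n\1\{R_n\ge y\}]}{y}=\frac{nq}{y}\,\mP_q(R_{n-1}\ge y-1)\le\frac{2}{\omega}\,\mP_q(R_n\ge y-1).
\]
The claim follows because $2e^3<41$.
\end{proof}

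In particular, for fixed $t\in(0,1]$ and $L\ge0$, and all large $k$,
\begin{equation}\label{eq:dom}
\omega\,\mP_q\{\sgn(\mu)W_N(t)\le L\}\le C_{t,L}\,e^{-|\mu|t/3}\qquad\text{for all }\mu\neq0.
\end{equation}
The aligned fixed test is exact, and rejects if and only if $R_B<B\alpha$. Lemma~\ref{lem:tail} with $x=0$ justifies dominated convergence in \eqref{eq:loss}. Under Assumption~\ref{ass}(a)--(b), this gives
\begin{equation}\label{eq:fixed}
\frac{\Pex-\Pow(B)}{\gamma s^2}\to\int|\mu|\,\Phi(-|\mu|)\,d\mu=\frac12 .
\end{equation}

We also use the information inequality of \citet{wald1945}. Suppose that a sequential test rejects with probabilities $p$ and $p'$ under i.i.d.\ sampling from $P$ and $P'$, respectively. If $\mE_P[\tau]<\infty$, then
\begin{equation}\label{eq:wald}
\kl(p,p')\le\mE_P[\tau]\,\mathrm{KL}(P,P').
\end{equation}
For Brownian motions with drifts $\mu$ and $\mu'$, the right side is $\mE_\mu[\theta](\mu-\mu')^2/2$.

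\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

By \eqref{eq:fixed}, it suffices to consider valid tests with loss at most $(1/2+o(1))\gamma s^2$. By validity and Assumption~\ref{ass}(c), the integrand and the last term in \eqref{eq:loss} are nonnegative. Hence
\begin{equation}\label{eq:small}
\limsup\int|h|\,r_\psi\,d\mu\le1/2 .
\end{equation}
We bound the cost on two disjoint ranges of $q$.

\paragraph{Values near $\alpha$.}
We claim that, for every fixed $\eta\in(0,1]$,
\begin{equation}\label{eq:local}
\liminf\frac1{Ns}\int_{|q-\alpha|<\eta\alpha}\mE_q[\tau]\,dq=\liminf\int_{|\mu|<\eta\alpha/s}\mE_q[\tau/N]\,d\mu\ge c_*.
\end{equation}
Pass to a subsequence attaining the lower limit. Let $d\in\{0,1\}$ be the decision, with $d=0$ if $\tau=\infty$. Under $\mP_\alpha$, the triple $(W_N,\tau/N,d)$ is tight, with its second coordinate in $[0,\infty]$. Along a further subsequence it converges in law to some $(W,\theta,d)$.

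Let $\mathcal F_t$ be generated by $W(u)$, $\1\{\theta\le u\}$ and $d\,\1\{\theta\le u\}$ for $u\le t$. If $t$ is not an atom of $\theta$, then the increments of $W$ after $t$ are independent of $\mathcal F_t$, because the same is true before taking the limit. Approximation from the right extends this to all $t$. Thus $(\theta,d)$ is a Brownian test.

By \eqref{eq:lan} and Le Cam's third lemma, for every $\mu$, every non-atom $t$ and $i\in\{0,1\}$,
\[
\mP_q(\tau\le Nt,\ d=i)\to\mP_\mu(\theta\le t,\ d=i).
\]
Hence $\liminf r_\psi(\mu)\ge r(\mu)$. Integrating tail probabilities gives $\liminf\mE_q[\tau/N]\ge\mE_\mu[\theta]$. By Fatou's lemma and \eqref{eq:small}, the limiting test has $\calL\le1/2$, and so $\calC\ge c_*$. Another application of Fatou's lemma proves \eqref{eq:local}.

\paragraph{Values above $2\alpha$.}
Fix $\eta\in(0,1/5)$. Eventually there is $q_0<\alpha$ with $r_\psi(q_0)\le\eta$, since otherwise Fatou's lemma would contradict \eqref{eq:small}. Suppose that $\alpha\le\eta$, and put $n=\lfloor\eta/\alpha\rfloor-1$. Given $R_n=0$, let $a$ and $a'$ be the probabilities that the test has accepted and rejected, respectively, by time $n$. These do not depend on $q$, and
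\[
\eta\ge r_\psi(q_0)\ge(1-q_0)^na\ge(1-\eta)a,\qquad \alpha\ge\int\phi_\psi\ge\frac{a'}{n+1}.
\]
Thus $a+a'\le3\eta$, and $\mP_q(\tau>j)\ge(1-3\eta)(1-q)^j$ for $0\le j\le n$. It follows that
\[
\int_{2\alpha}^1\mE_q[\tau]\,dq\ge(1-3\eta)\sum_{j=0}^n\frac{(1-2\alpha)^{j+1}}{j+1}\ge(1-5\eta)\log(\eta/\alpha).
\]
The resulting bound is trivial when $\alpha>\eta$. Add it to the bound from \eqref{eq:local}, note that $\log(1/\eta)=o(Ns)$, and let $\eta\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i) and Remark~\ref{rem:alt}}

A \emph{grid test} with mesh $\delta$ is a Brownian test that stops at one of finitely many times $\delta,2\delta,\ldots,m\delta$. Its probabilities of continuing, accepting and rejecting at time $i\delta$ are almost everywhere continuous functions of $W(\delta),\ldots,W(i\delta)$. We also require that, for some $L$, it stops at time $\delta$ and reports $\sgn W(\delta)$ whenever $|W(\delta)|>L$.

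\begin{lemma}\label{lem:grid}
For every Brownian test with finite $\calC$ and $\calL$, and every $\delta>0$, there is a grid test with mesh $\delta$, stopping time $\theta'$ and even error function $r'$ such that
\[
\int|\mu|\,r'\,d\mu\le\calL+\delta,\qquad\int(\mE_\mu[\theta']-\delta)\,d\mu\le\calC+\delta .
\]
\end{lemma}

\begin{proof}
Postpone the decision to the next grid point, which adds at most $\delta$ to the stopping time. If the test has not stopped by $m\delta$, stop and report $\sgn W(m\delta)$. This adds at most $1/(2m\delta)$ to $\calL$.

Let $p_{i,d}$ be the conditional probability, under drift zero, of stopping at $i\delta$ with decision $d$, given the first $i$ grid values. Later increments are independent of $\mathcal F_{i\delta}$, so conditioning on all $m$ values gives the same result. Hence $\sum_{i,d}p_{i,d}=1$. The ratios $p_{i,d}/(1-\sum_{j<i}\sum_{d'}p_{j,d'})$ therefore define a randomized rule based on the grid values alone. Likelihood ratios depend only on these values, so the law of the stopping time and decision is unchanged under every drift.

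Next impose the rule for $|W(\delta)|>L$. This cannot increase the stopping time. It adds at most $\int|\mu|\,\mP_\mu\{\sgn(\mu)W(\delta)<-L\}\,d\mu$ to the loss, which vanishes as $L\to\infty$.

On $\{|W(\delta)|\le L\}$, approximate the action probabilities almost everywhere by continuous ones, using convolution. Both $r'(\mu)$ and $(\mE_\mu[\theta']-\delta)/(m\delta)$ remain bounded by $\mP_\mu\{\sgn(\mu)W(\delta)\le L\}$. By dominated convergence, the two integrals change arbitrarily little. Finally, symmetrize the test.
\end{proof}

\begin{lemma}\label{lem:construct}
Fix $\eps>0$ and $A\ge3$. For all sufficiently large $k$, there are exact tests depending only on $(\alpha,N)$ with cost at most $(c_*+\eps)Ns+\log(1/\alpha)$. Their error functions $r_N$ converge, for $\mu\ne0$, to an even function $r$ with $0<\int|\mu|\,r\,d\mu<1/2$. Moreover,
\begin{equation}\label{eq:envelope}
\omega\,r_N(\mu)\le C_{\eps,A}(1+|\mu|)^{-A}+k^{-2}\,\1\{0<q<\alpha,\ N>k^3\}.
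\end{equation}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:constant} and rescaling, there is a Brownian test with $\calL<1/2$ and $\calC<c_*+\eps$. We choose $\delta\in(0,1/2)$ at the end.

\emph{Screening.} Let $n_*=\lceil N/k^3\rceil$ and $n_j=\lfloor\delta N2^{-j}\rfloor$ for $j=0,\ldots,J$, where $J$ is the last index with $n_j\ge n_*$. Accept as soon as an exceedance occurs among the first $n_*-1$ draws. Otherwise, at the times $n=n_J,\ldots,n_0$, stop if
\[
|R_n-n\alpha|\ge x_n\coloneqq A\sigma_n\log(N/n).
\]
On stopping, reject if and only if $R_n<n\alpha$. Let $a_N(\mu)$ be the probability that screening stops with the wrong decision, and $u_N(\mu)$ the probability that it ends undecided.

For $q<\alpha$, the first rule errs with probability at most $(n_*-1)q\le k^{-2}/\omega$, and it is void when $N\le k^3$. With $t_j=n_j/N\in[\delta2^{-j-1},\delta2^{-j}]$, Lemma~\ref{lem:tail} gives
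\begin{equation}\label{eq:screen}
\omega\,a_N(\mu)\le41\sum_{j=0}^Jt_j^Ae^{-|\mu|t_j/2}+k^{-2}\,\1\{0<q<\alpha,\ N>k^3\}.
\end{equation}
The sum is at most $C_A(1+|\mu|)^{-A}$. By \eqref{eq:dom}, $\omega u_N(\mu)$ decays exponentially in $|\mu|$, uniformly for large $k$. Thus \eqref{eq:envelope} holds however the undecided cases are resolved. Since $|\mu|\le\sqrt{2k}$ when $0<q<\alpha$, the right side of \eqref{eq:envelope} is at most a constant times $(1+|\mu|)^{-3}$. This justifies the limits of error integrals below.

For fixed $\mu$ and large $k$, we have $\mE_q(R_n-n\alpha)^2\le(2+\mu^2)\sigma_n^2$ for $n\le N$. By Chebyshev's inequality, the threshold at $n_j$ is crossed with probability at most
\[
(2+\mu^2)\big/\{A\log(2^j/\delta)\}^2 .
\]
These bounds are summable in $j$, and the first rule is triggered with vanishing probability. Finite-dimensional convergence of $W_N$ therefore gives $a_N\to a$ and $u_N\to u$. The limits are the corresponding probabilities for Brownian motion with thresholds $A\sqrt t\log(1/t)$ at the times $t=\delta2^{-j}$. Both are even functions.

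At $\mu=0$, the Chebyshev bounds sum to less than one. So the limiting screen stops on each side, or ends undecided, with positive probability. The laws for different drifts are equivalent on $[0,\delta]$, hence $a>0$ and $u>0$. By \eqref{eq:screen}, $\int|\mu|\,a\,d\mu\le C\delta$ for an absolute constant $C$.

\emph{Exact level.} Define three tests according to what they do when screening is undecided. The test $\psi^+$ rejects, and $\psi^-$ accepts. The test $\psi^0$ runs the grid test of Lemma~\ref{lem:grid} on a copy of $W_N$ built from fresh draws. Its error function converges to the even function $r=a+ur'$, and
\begin{equation}\label{eq:limloss}
0<\int|\mu|\,r\,d\mu\le\calL+\delta+C\delta .
\end{equation}
For any test, $(\int\phi_\psi\,dq-\alpha)/s=\int\sgn(\mu)r_\psi\,d\mu$. This tends to zero for $\psi^0$, and to $\pm\int_0^\infty u\,d\mu\ne0$ for $\psi^\pm$. Hence mixing $\psi^0$ with one of $\psi^\pm$, with a weight tending to zero, gives an exact test. Its error function has the same limit $r$.

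\emph{Cost.} Under the null, $R_n$ is uniform on $\{0,\ldots,n\}$. Since $n_J\le2n_*$ and $n_*\le1/\alpha$ for large $k$, the expected number of draws up to time $n_J$ is at most
\[
\sum_{i=1}^{n_*}\frac1i+1\le\log(1/\alpha)+2 .
\]
The test continues past $n_j$ with probability at most $(2x_{n_j}+1)/(n_j+1)$. The following batch has at most $n_j+1$ draws, and this includes the first batch of the grid test when $j=0$. We have $J\le3\log_2k$ and $\sigma_{n_j}\le1+Ns\sqrt{t_j}$. These batches therefore cost at most
\[
\sum_{j=0}^J(2x_{n_j}+1)\le CA\bigl\{\log^2k+Ns\sqrt\delta\log(1/\delta)\bigr\}.
\]
The later batches of the grid test use $O(N)$ draws, and are needed only if $|W_N(\delta)|\le L$. By \eqref{eq:dom}, dominated convergence and Lemma~\ref{lem:grid}, they cost at most $Ns\{\calC+\delta+o(1)\}$.

Choose $\delta$ so that $\calC+\delta+CA\sqrt\delta\log(1/\delta)<c_*+\eps$ and the right side of \eqref{eq:limloss} is below $1/2$. The argument applies along every sequence with $k\to\infty$, so the threshold on $k$ is uniform in $\alpha$.
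\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Lemma~\ref{lem:construct} with $\eps/2$ and $A=3$. The cost bound follows since $N/B\to1$. By exactness, \eqref{eq:loss}, \eqref{eq:envelope} and dominated convergence, the loss divided by $\gamma s^2$ tends to $\int|\mu|\,r\,d\mu<1/2$. Comparison with \eqref{eq:fixed} finishes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:alt}]
The lower bound follows from \eqref{eq:local} with small $\eta$, since $g$ is continuous at $\alpha$. For the upper bound, take a screening time $n\asymp\log^3N$, for which $x_n=o(n)$. By Hoeffding's inequality, the test continues past $n$ with probability at most $e^{-cn}$, uniformly over $|q-\alpha|\ge\eta\alpha$. Since $\tau=O(N)$, these $q$ contribute $O(\log^3N)$. The others contribute at most $g(\alpha-\eta\alpha)\Cost(\psi_{\alpha,B})$. Let $\eta\downarrow0$.
\end{proof}

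\subsection{Proof of Theorem~\ref{thm:monotone}}

We mix each test with tests of smaller budget. This creates a margin of improvement that absorbs the effects of discreteness. Deliberately weakening a procedure to make it monotone is an idea also used for classifiers by \citet{bousquet2022}.

For an exact test, put $D(y)=\int_0^yr_\psi\,dq$ for $y\le\alpha$, and $D(y)=\int_y^1r_\psi\,dq$ for $y\ge\alpha$. The two definitions agree at $\alpha$ by exactness, and $D$ is $1$-Lipschitz. For nonincreasing $g$, taken right-continuous, \eqref{eq:loss} and Fubini's theorem give
\begin{equation}\label{eq:D}
\Pex-\Pow(\psi)=\int_{(0,1)}D\,d(-g).
\end{equation}
So it suffices for part (i) to make $D$ decrease strictly with the budget at every $y\in(0,1)$.

\paragraph{Averaging over budgets.}
Fix an integer $j\ge2$. Constants may now depend on $j$ and $\alpha$. Let $\psi^j_N$ be the test of Lemma~\ref{lem:construct} with $\eps=1/j$ and $A=2j+1$. For $N$ below a large threshold, including $N=1$, let it instead reject with probability $\alpha$ without sampling. Let $\bar\psi^j_N$ run $\psi^j_{\lceil NS\rceil}$, where $S$ is independent and $\mP(S\le z)=z^j$ on $[0,1]$. Write $D^j_N$ and $\bar D^j_N$ for the corresponding functions.

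With $x=\sqrt N|y-\alpha|$ and $\rho=y(1-y)/\sqrt N$, we claim that
\begin{equation}\label{eq:Dbounds}
D^j_N(y)\le C\rho(1+x)^{-2j},\qquad c\rho(1+x)^{1-2j}\le\bar D^j_N(y)\le C\rho(1+x)^{1-2j}.
\end{equation}
For the first bound, integrate \eqref{eq:envelope}, whose last term vanishes for fixed $\alpha$ and large $N$. When $y$ is near $0$ or $1$, bound the integral by its length times the supremum of the integrand. Averaging the first bound gives
\[
\bar D^j_N(y)\le C\rho\int_0^1z^{j-3/2}(1+x\sqrt z)^{-2j}\,dz\le C'\rho(1+x)^{1-2j}.
\]
For the lower bound, $\int r\,d\mu>0$ implies $D^j_t(\alpha)\ge c_0/\sqrt t$ for all integers $t\ge1$. By the Lipschitz property, $D^j_t(y)\ge c\,y(1-y)/\sqrt t$ whenever $2|y-\alpha|\le c_0/\sqrt t$. For $t=1$, this bound holds for all $y$. It therefore holds for all $t\le t_*$, for some integer $t_*$ between $cN/(1+x)^2$ and $N$. These $t$ have total probability $(t_*/N)^j$, which proves \eqref{eq:Dbounds}.

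Next we show that, for all large $N$,
\begin{equation}\label{eq:ratio}
D^j_N\le\Bigl(1-\frac1{3j}\Bigr)\bar D^j_N\qquad\text{on }(0,1).
\end{equation}
Suppose that this fails at points $y_N$ along a subsequence. By \eqref{eq:Dbounds}, $x$ stays bounded, so we may assume that $|y_N-\alpha|/s\to m$. Let $Q(m)=\int_m^\infty r\,d\mu$, which is nonincreasing. By Lemma~\ref{lem:construct}, for each $z\in(0,1]$,
\[
D^j_{\lceil Nz\rceil}(y_N)/s\to z^{-1/2}Q(m\sqrt z)\ge z^{-1/2}Q(m).
\]
Fatou's lemma gives $\liminf\bar D^j_N(y_N)/s\ge Q(m)\,j/(j-1/2)$. This lower limit is also positive, by \eqref{eq:Dbounds}. Hence $\limsup D^j_N(y_N)/\bar D^j_N(y_N)\le1-1/(2j)$, a contradiction.

By construction, $\bar D^j_N=(1-\lambda)\bar D^j_{N-1}+\lambda D^j_N$, where $\lambda=1-(1-1/N)^j\ge1/N$. So \eqref{eq:ratio} yields, for large $N$,
\begin{equation}\label{eq:margin}
\bar D^j_{N-1}-\bar D^j_N=\frac{\lambda}{1-\lambda}(\bar D^j_N-D^j_N)\ge\frac{\bar D^j_N}{3jN}.
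\end{equation}
Let $\bar r$ be the error function of $\bar\psi^j_N$. Lemma~\ref{lem:construct} and $\mE[1/S]=j/(j-1)$ also give, for large $N$,
\begin{equation}\label{eq:stage}
\Cost(\bar\psi^j_N)\le\Bigl(c_*+\frac2j\Bigr)\sqrt{Nv},\qquad
\int|q-\alpha|\,\bar r\,dq\le\frac{j}{j-1}\,\frac{v}{2N},\qquad
\sup_{|q-\alpha|>1/j}\bar r\le\frac1{jN}.
\end{equation}
The second bound uses dominated convergence in $S$. For the third, \eqref{eq:envelope} shows that the supremum is $O(N^{-j})$.

\paragraph{Letting $j$ grow.}
Use $\bar\psi^{j+1}_N$ with probability $w_N$, and $\bar\psi^j_N$ otherwise, where $w_N$ is nondecreasing. Let $\tilde D_N$ be the resulting function. By \eqref{eq:Dbounds}, $\bar D^{j+1}_N\le C\bar D^j_N$. Applying \eqref{eq:margin} to both components gives some $c_j>0$ such that, for large $N$,
\[
\tilde D_{N-1}-\tilde D_N\ge\{2c_j/N-(w_N-w_{N-1})\}\,\bar D^{j+1}_N .
\]
So $\tilde D_N$ decreases strictly if $w_N-w_{N-1}\le c_j/N$. Since the harmonic series diverges, $w_N$ can move from $0$ to $1$ in finitely many such steps.

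Start with $\bar\psi^2_{N_0}$, where $N_0$ is large. By \eqref{eq:Dbounds}, its function $D$ lies strictly below that of the test that does not sample. Make the transitions from $j$ to $j+1$ in turn. Before each one, wait until the preceding display, \eqref{eq:margin} and \eqref{eq:stage} hold for both indices. This gives exact tests $\tilde\psi_N$, $N\ge N_0$, with $\tilde D_N$ strictly decreasing and $j\to\infty$.

By \eqref{eq:stage}, there is a strictly increasing positive sequence $b_N\sim c_*\sqrt{Nv}$ with $\Cost(\tilde\psi_N)\le b_N$. Let $\psi_0$ be the test that does not sample, put $\psi_{b_N}=\tilde\psi_N$, and interpolate linearly by mixing. Part (i) follows from \eqref{eq:D}.

Now let $g$ be regular and $\gamma=|g'(\alpha)|$. Split \eqref{eq:loss} at $|q-\alpha|=1/j$. Inside this interval, $|g(q)-g(\alpha)|\le(\gamma+o(1))|q-\alpha|$. The rest contributes at most $\{1+g(\alpha)\}/(jN)$. By \eqref{eq:stage}, the loss of $\tilde\psi_N$ is at most $(1+o(1))\gamma v/(2N)$. This is the upper bound in part (ii).

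Conversely, suppose that valid tests of cost at most $b\to\infty$ lose at most $(1-\eta)\gamma c_*^2v^2/(2b^2)$, for some $\eta\in(0,1)$. With $N=\lfloor b^2/\{(1-\eta)c_*^2v\}\rfloor$, their loss is at most $\gamma s^2/2$. Appendix~\ref{app:lower} then shows that their cost is at least $(1-o(1))\,b/\sqrt{1-\eta}$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:blackbox}}

We reduce to comparisons by Ramsey's theorem, as in \citet{moran1985}. We may assume that no query is repeated. Consider a set of $i\le|\calG|$ positive integers. List the probabilities of all next actions after all histories whose observed values form this set, indexing the histories by their queries and the relative order of their values. Rounding these probabilities to multiples of $\eta$ gives a finite coloring of the $i$-element sets. By Ramsey's theorem, there is an infinite set on which the color depends only on $i$. Choose $V_\eta$ inside it.

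Along a sequence $\eta\to0$, these finitely many probabilities converge. Their limits define a test that uses only the relative order of the values seen. For each ordering of $(U_\pi)$, its rejection probability and expected number of queries are the limits of those for $T_{V_\eta}$. In particular, it has level $\alpha$ when $g\equiv1$.

Whichever new element $\pi$ it queries, $U_\pi$ is uniform and independent of the past. Given $U_{\mathrm{id}}=q$, the successive indicators $\1\{U_\pi<q\}$ are thus i.i.d.\ $\mathrm{Bernoulli}(q)$. Given these indicators and the order seen so far, each new value has a uniform rank among the values on its side of $q$. That rank can be simulated without knowing $q$. So the limiting test is a sequential test $\psi$, and both inequalities follow. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

The argument is in the spirit of the sequential information inequality of \citet{wolfowitz1947}. Validity forces the test to react to a small change in the null tail probability, and such a reaction requires samples.

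Put $U_i=1-F_0(T_i)$. Given $U_0=q$, with the other values drawn from $F_0$, let $\phi(q)$ be the rejection probability and $n(q)$ the expected number of draws. Write $M=\int n$ and $r=|\phi-\1\{q\le\alpha\}|$. We may assume that $M=O(\sqrt N)$.

Identity \eqref{eq:loss} still holds. With $\gamma=|g'(\alpha)|$, the loss is at most $(1+o(1))\gamma v/(2N)$. Regularity gives $g(\alpha)>0$ and $|g(q)-g(\alpha)|\ge c|q-\alpha|$ on $(0,1)$. Hence $\int\phi=\alpha-O(1/N)$ and $\int r\to0$. Let $a=\sqrt{3v/N}$ and $\ell(q)=|g(q)-g(\alpha)|/(\gamma a)$. Since $r(1-r)\le\ell r+(1-\ell)_+^2/4$,
\begin{equation}\label{eq:var}
\int\phi(1-\phi)\le(1+o(1))\Bigl(\frac{v}{2Na}+\frac a6\Bigr)=(1+o(1))\,\frac a3 .
\end{equation}

Let $\eta=N^{-3/4}$. Tilt $F_0$ so that $U_i$ has density $f$, equal to $1+\eta/\alpha$ on $(0,\alpha]$ and $1-\eta/(1-\alpha)$ on $(\alpha,1)$. Let $\phi_\eta(q)$ be the conditional rejection probability under this null. Its divergence from $F_0$ is $\kappa=\kl(\alpha,\alpha+\eta)\sim\eta^2/(2v)$. By \eqref{eq:wald}, $\kl(\phi,\phi_\eta)\le\kappa n$.

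The formula $\kl(p,p')=\int_p^{p'}(y-p)/\{y(1-y)\}\,dy$ shows that $(p-p')^2\le2\kl(p,p')\{p(1-p)+|p-p'|\}$. Therefore
\[
|\phi_\eta-\phi|\le\sqrt{2\kappa n\,\phi(1-\phi)}+2\kappa n .
\]
Validity gives $\int\phi_\eta f\le\alpha$, whereas $\int\phi f=\int\phi+\eta(1-o(1))=\alpha+\eta(1-o(1))$. By the Cauchy--Schwarz inequality and \eqref{eq:var},
\[
\eta(1-o(1))\le\sqrt{2\kappa Ma/3}+2\kappa M .
\]
Since $\kappa M=o(\eta)$, we obtain $M\ge(1-o(1))\,3v/a=(1-o(1))\sqrt{3Nv}$. \qed

\subsection{Proof of Proposition~\ref{prop:constant}}

\paragraph{Upper bound.}
We use the method of images \citep{robbins1970,lerche1986}. Let $w(z)=(1+z^2)e^{z^2/2}$ and
\[
H(x,t)\coloneqq t^{3/2}w(x/\sqrt t)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\lambda^2e^{\lambda x/t-\lambda^2/(2t)}\,d\lambda .
\]
Stop at the first time $\theta$ with $H(W(\theta),\theta)\ge1$, and report the sign of $W(\theta)$. Given $W(t)=x$, the process $uW(1/u)$, $u\ge1/t$, is a Brownian motion, whatever the drift. So $H(W(1/u),1/u)$ is a continuous nonnegative martingale. It tends to zero by the law of the iterated logarithm. Hence $0<\theta\le1$ and
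\[
\mP\{\theta\le t\mid W(t)=x\}=\min\{1,H(x,t)\}.
\]
The density of $W(t)$ at $x$ integrates to $1/t$ over $\mu$. Together with H\"older's inequality, this gives
\[
\calC=\iint t^{-1/2}\{1-t^{3/2}w(z)\}_+\,dt\,dz=\frac32\int w^{-1/3}\,dz
\le\frac32\Bigl(\int\frac{dz}{1+z^2}\Bigr)^{1/3}\Bigl(\int e^{-z^2/4}dz\Bigr)^{2/3}=\frac32(2\pi)^{2/3}.
\]

By a change of measure, $\calL=\mE_0\Psi(W(\theta),\theta)$, where $\Psi(x,t)=\int_0^\infty\mu e^{-\mu|x|-\mu^2t/2}\,d\mu\le1/t$. Away from $x=0$, we have $\partial_t\Psi+\frac12\partial_x^2\Psi=0$, and $\partial_x\Psi(0+,t)=-\sqrt{\pi/2}\,t^{-3/2}$. Let $\Lambda$ be the local time of $W$ at zero, whose mean measure is $dt/\sqrt{2\pi t}$. The It\^o--Tanaka formula on $[\theta,\infty)$ gives
\[
\calL=\mE_0\int_\theta^\infty\sqrt{\pi/2}\;t^{-3/2}\,d\Lambda_t=\frac12\int_0^\infty t^{-2}\min\{1,H(0,t)\}\,dt=\frac32 .
\]
Rescaling time by $3$ yields $c_*\le\frac{3\sqrt3}2(2\pi)^{2/3}<8.9$.

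\paragraph{Lower bound.}
Take a Brownian test with finite $\calC$ and even $r$, and let $m(y)=(1-2y)/\{2y(1-y)\}$. When $r=r(\mu)\le1/2$, Wald's inequality for the drifts $\pm\mu$ gives
\[
\mu^2\,\mE_\mu[\theta]\ge\frac{1-2r}2\log\frac{1-r}{r}\ge\int_r^{1/2}m(y)\,dy .
\]
The last step follows by comparing derivatives in $r$. Thus, for any value of $r$,
\[
\mE_\mu[\theta]+|\mu|\,r\ge\int_0^{1/2}\min\{|\mu|,\,m(y)/\mu^2\}\,dy .
\]
Integrating over $\mu$ gives $\calC+\calL\ge3J$, where
\[
J=\int_0^{1/2}m^{2/3}\,dy=2^{-4/3}\,\frac{\Gamma(5/6)\Gamma(1/3)}{\Gamma(7/6)}>1.29 .
\]
Apply this to a test with $\calL\le1/2$, after rescaling time by $1/(2J)$. We obtain $\calC\ge(2J)^{3/2}>4.1$. \qed

\section{Assumption~\ref{ass} in the Gaussian example}\label{app:gauss}

Let $\varphi$ be the standard normal density and $\lambda(q)=\varphi(z_q)/q$. The function $\lambda$ is decreasing and satisfies $\lambda(q)\ge z_q$. Take $\gamma=|g'(\alpha)|$, and note that
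\[
|g'(q)|=\frac{\Delta\,g(q)}{\varphi(z_q)}=\frac{\Delta\,\varphi(z_q-\Delta)}{q^2\lambda(q)^2}.
\]
The derivative of $\log|g'|$ is $-(\Delta+z_q)/\{q\lambda(q)\}$, which is $O(1/\alpha)$ on $[\alpha/2,3\alpha/2]$. Since $s/\alpha\to0$, condition (a) follows.

For $q<\alpha$, we have $z_q\ge z_\alpha\ge\Delta-c$, so $q^2|g'(q)|\le e^{c^2/2}\alpha^2\gamma$. Integrating gives (b) on this range. For $\alpha\le q\le3/4$, we have $|g'(q)|\le\gamma\,\varphi(z_\alpha)/\varphi(z_q)\le2\gamma$. For $q>3/4$, we have $g(\alpha)-g(q)\le\gamma\varphi(z_\alpha)/\Delta\le4c\gamma(q-\alpha)$. This proves (b). Condition (c) holds because $g$ is decreasing.

\end{document}
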